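# Sharp Kullback–Leibler Bounds for Variance-Corrected Gaussian Process Projections with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank approximations to Gaussian processes are commonly fitted with a diagonal variance correction, and often to data whose noise is not Gaussian. We study how accurate they can be when the noise is additive, independent and identically distributed. If the noise has Fisher information $J$, the Kullback–Leibler divergence between the exact and corrected marginal laws of the data is at most $J^2/4$ times the squared Frobenius error of the covariance. The constant is best possible for every noise law.

Suppose next that the prior variance is bounded, and that the squared Hellinger distance between the noise and its shift by a small $t$ has order $|t|^a$. For every covariance and every projection, we then determine up to constants the divergence between the joint laws of the data and the projected function values. For a Matérn process of smoothness $\nu$ on a regular grid of $n$ points in $d$ dimensions, with $1\le a\le2$ and rank at most a small multiple of $n$, this joint divergence can tend to zero if and only if the rank grows faster than $n^{2d/(d+2a\nu)}$. Random projections attain this threshold. When $J<\infty$, the marginal divergence has the same threshold.

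Some Keywords: Fisher Information; Gaussian Processes; Heavy Tails; Lower Bounds; Random Projections; Total Correlation

## 1 Introduction

Gaussian process priors are a standard model for an unknown function in spatial statistics and machine learning. The measurements are often far from Gaussian. Student errors are used for robustness, Laplace errors for median regression, and one-sided errors for frontier estimation. These cases are covered by
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$
where $f$ is a centred Gaussian process with kernel $k$, and the $\epsilon_i$ are independent draws from a fixed law, independent of $f$. We write $K$ for the covariance of $f(X)=\{f(x_1),\ldots,f(x_n)\}^T$.

For large $n$, it is usual to replace $f$ by its conditional expectation given $m$ linear summaries. Values at knots give the predictive process (Banerjee et al., 2008). Restoring the lost variance with independent terms gives the modified predictive process (Finley et al., 2009), known in machine learning as the fully independent training conditional approximation (Snelson & Ghahramani, 2006; Quiñonero-Candela & Rasmussen, 2005).

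Banerjee, Dunson & Tokdar (2011) allowed general summaries $\Phi f(X)$ and built $\Phi$ from a random sketch of $K$. Their Theorem 2 concerns $N(0,\sigma^2)$ noise and the uncorrected approximation. It bounds the divergence between the exact and approximate laws of the data by $\{n+(n/\sigma)^2\}\eta$ when the covariance has Frobenius error at most $\eta$. They note that this bound is not optimal. They also remark that their methods allow heavy-tailed noise, and the model that they fit is the corrected one. This raises two questions. What does a Frobenius error target guarantee for that model under general noise? Could another projection achieve the same accuracy at a much lower rank?

For Gaussian noise the divergences have matrix formulae, and much is known. Stein (2014) showed that low rank approximations to spatial likelihoods can be poor. Burt et al. (2020) gave upper and lower bounds on the number of variational inducing variables, Daskalakis et al. (2022) treated Mercer truncation and random features, and Xun (2026) bounded the variational divergence of an inducing subspace from both sides.

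For other noise laws the marginal density generally has no closed form. The general stability results known to us compare two priors through a coupling (Stuart, 2010; Sprungk, 2020). Applied here, that approach gives a bound proportional to the trace of the covariance error. Such a bound is of first order in the residual variance, and shows no gain from the correction.

In this article, we prove a second order bound that needs no moment, tail or log-concavity assumption (Theorem 1). It is expressed through one-dimensional mutual informations, and yields the best constant for each noise law. For noise with a power law Hellinger modulus and bounded prior variance, we obtain matching upper and lower bounds on a joint divergence, valid for every $K$ and $\Phi$ (Theorem 2). We then solve the fixed rank problem for Matérn kernels on a grid, for moduli $|t|^a$ with $1\le a\le 2$ (Theorem 3). The order of the required rank depends on the smoothness of the noise density, and not on its tails.

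The role of Fisher information has precedents. Shepp (1965) showed that it decides whether square summable deterministic shifts of independent noise can be detected. It also governs weak signal expansions in fixed dimension (Prelov & Verdú, 2004) and low rank matrix estimation (Lesieur et al., 2015). Our proofs use de Bruijn's identity (Stam, 1959), comparison of joint and marginal scores (Johnson, 2004), and a martingale variance calculation familiar from stochastic localization (Chen & Eldan, 2022).

## 2 Projection Approximations with General Noise

### 2.1 Exact and approximate models

Let $K$ be positive definite and let $\Phi$ be an $m\times n$ matrix of full row rank. Put $u=\Phi f(X)$ and $g=E\{f(X)\mid u\}$. Then $g$ has covariance
$$Q=K\Phi^T(\Phi K\Phi^T)^{-1}\Phi K.$$
The residual $h=f(X)-g$ is independent of $u$ and has covariance $R=K-Q$. Write $v_i=R_{ii}$ and $\rho_{ij}=R_{ij}/(v_iv_j)^{1/2}$, and let $\Gamma=(\rho_{ij})$. Coordinates with $v_i=0$ contribute nothing below and are omitted from sums and from $\Gamma$.

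The exact, uncorrected and corrected models for $Y=(y_1,\ldots,y_n)^T$ are
$$Y=g+h+\epsilon,\qquad Y=g+\epsilon,\qquad Y=g+h^*+\epsilon,$$
where $h^*\sim N(0,\operatorname{diag}R)$ is independent of $(u,\epsilon)$. The corrected prior covariance is $Q^{RM}=Q+\operatorname{diag}R$.

We consider two Kullback–Leibler divergences from the exact to the corrected model. The *marginal divergence* $\mathcal M$ compares the laws of $Y$. The *joint divergence* $\mathcal D$ compares the laws of $(u,Y)$. Their uncorrected counterparts are $\mathcal M_0$ and $\mathcal D_0$.

### 2.2 Information in the noise

Let $z\sim N(0,1)$ be independent of a single noise variable $\epsilon$. Write $I(v)$ for the mutual information between $z$ and $\epsilon+v^{1/2}z$. Write $J$ for the Fisher information of the noise, so that $J=\int p'^2/p$ if there is an absolutely continuous density $p$, and $J=\infty$ otherwise. We shall see that $I(v)\le Jv/2$.

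We say that the noise has *index* $a\in(0,2]$ if it has a density $p$ with
$$H^2(t)=\int\{p(y-t)^{1/2}-p(y)^{1/2}\}^2dy\asymp\min(1,|t|^a).$$
Here $\asymp$ means that the ratio is bounded away from zero and infinity. Only small $t$ need be checked, since $H^2$ is continuous, is positive away from zero, and tends to $2$.

This is the classical measure of irregularity of a location family (Ibragimov & Has'minskii, 1981). The index is $2$ exactly when $J<\infty$, which includes Student, Cauchy, logistic and Laplace noise. Uniform and exponential noise have index $1$. Gamma noise of shape $a<2$ has index $a$.

### 2.3 Properties of the divergences

(1) Posterior accuracy: By the chain rule, $\mathcal D$ equals $\mathcal M$ plus the expected divergence between the exact and corrected posteriors of $u$. In particular $\mathcal M\le\mathcal D$.

(2) Total correlation: Let $W=h+\epsilon$. The change of variables $(u,Y)\mapsto(u,Y-g)$ shows that $\mathcal D$ is the divergence of the law of $W$ from the product of its marginals. We call this the total correlation of $W$.

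(3) Effect of the correction: The product of the marginals is the closest product law. Hence no model in which the $y_i$ are independent given $u$ has joint divergence below $\mathcal D$. This is the known variational interpretation of the correction (Bui et al., 2017). Moreover,
$$\mathcal D_0=\mathcal D+\sum_i\mathrm{KL}\{\text{law}(W_i),\text{law}(\epsilon_i)\}.\tag{2}$$

(4) Discrete responses: Upper bounds on $\mathcal D$ survive thresholding, rounding or censoring of $Y$. They therefore apply to probit and logistic classification, with $J=1$ and $J=1/3$.

## 3 Divergence Bounds & Rank Requirements

### 3.1 Bounds for a given projection

We first ask what a target error guarantees. All proofs are in the appendix.

**Theorem 1.** *Consider model (1), with any positive definite $K$ and any projection $\Phi$.*

*(i) If $I(v)<\infty$ for $v>0$, then*
$$\mathcal D\le\sum_{i\ne j}\rho_{ij}^2\,I(v_i)\,I(v_j).$$

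*(ii) If $J<\infty$, then*
$$\mathcal M\le\mathcal D\le\frac{J^2}{4}\,\|K-Q^{RM}\|_F^2.$$

*(iii) For every noise law, the supremum of $\mathcal M/\|K-Q^{RM}\|_F^2$ over $n$, $K$ and $\Phi$ with $Q^{RM}\ne K$ equals $J^2/4$, whether or not this is finite.*

Part (i) is a Bonferroni inequality for the information in a Gaussian vector observed through additive noise:
$$\sum_iI(v_i)-\sum_{i\ne j}\rho_{ij}^2I(v_i)I(v_j)\ \le\ I(h;h+\epsilon)\ \le\ \sum_iI(v_i).$$
The right-hand inequality is standard. Parts (ii) and (iii) show that a dimension-free quadratic bound exists precisely when the Fisher information is finite.

For Gaussian noise, (2) and part (ii) give $\mathcal M_0\le\|K-Q\|_F^2/(4\sigma^4)$. That special case also follows directly from the Gaussian formula.

The next result shows that no covariance or projection does better than a simple spectral expression. For noise of index $a$, define the symmetric matrix $A$ by
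$$A_{ij}=\rho_{ij}(v_iv_j)^{a/4}\quad(i\ne j),\qquad A_{ii}=0,$$
and let $\psi(x)=x^2/(1+|x|)$.

**Theorem 2.** *Suppose that the noise has index $a\in(0,2]$ and that $K_{ii}\le\kappa$ for all $i$. There are constants $c,C>0$, depending only on the noise law and $\kappa$, such that for all $n$, $K$ and $\Phi$,*
$$c\sum_j\psi\{\lambda_j(A)\}\ \le\ \mathcal D\ \le\ C\sum_j\psi\{\lambda_j(A)\},$$
*where $\lambda_j(A)$ are the eigenvalues of $A$.*

For $a=2$ we have $A=K-Q^{RM}$. Thus, at bounded prior variance, every noise law with finite Fisher information gives the same joint divergence as Gaussian noise, up to constants that do not depend on $n$. For $a<2$, dependence on the sample size cannot be avoided.

**Corollary 1.** *Suppose that the noise has index $a$. If $\|K-Q\|_F\le\eta$, then $\mathcal M\le Cn^{2-a}\eta^a$. Conversely, if $n\ge3$ and $n^{2-a}\eta^a\le1$, there are $K$ and $\Phi$ with $\|K-Q\|_F\le\eta$ and $\mathcal M\ge cn^{2-a}\eta^a$. The constants depend only on the noise law.*

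A bound linear in $\eta$, as in Banerjee, Dunson & Tokdar (2011), therefore has the right order for uniform or exponential noise, with a factor $n$. For $a<1$ no linear bound holds, even at fixed $n$.

### 3.2 The fixed rank problem

We now ask how small the divergence can be made by choosing $\Phi$. Let $X=\{1/\ell,2/\ell,\ldots,1\}^d$, so that $n=\ell^d$. Let $k$ be stationary with spectral density
$$\hat k(\omega)\asymp(1+\|\omega\|^2)^{-\nu-d/2},\qquad\nu>0.\tag{3}$$
This includes the Matérn kernels. Put
$$r_a(n,m)=\min\big(nm^{-a\nu/d},\ n^2m^{-1-2a\nu/d}\big).$$

**Theorem 3.** *For this design and kernel there are positive constants $c_0,c,C$, depending only on $d$, $k$ and the noise law, with the following properties.*

*(i) If the noise has index $a\in(0,2]$ and $1\le m\le c_0n$, then every projection of rank $m$ has $\mathcal D\ge c\,r_a(n,m)$.*

*(ii) Suppose that the noise has index $a\in[1,2]$ and $4\le m\le n$. Let the rows of $\Phi$ span the range of $K\Omega$, where $\Omega$ is an $n\times m$ standard Gaussian matrix. Then $\mathcal D\le C\,r_a(n,m)$ with probability at least $0.9$.*

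*(iii) For an arbitrary noise law, let $\bar m=\max(m,\lceil n^{d/(d+2\nu)}\rceil)$. If $\bar m\le c_0n$, then every projection of rank $m$ has*
$$\min(\mathcal M,\mathcal M_0)\ge c\,n^2\bar m^{-1-4\nu/d}.$$

The projection in part (ii) is that of Algorithm 1 in Banerjee, Dunson & Tokdar (2011), run without oversampling as in their implementation. For $1\le a\le2$ and $4\le m\le c_0n$, no projection improves on its rate for $\mathcal D$. In this range, the smallest joint divergence tends to zero if and only if
$$m\big/n^{2d/(d+2a\nu)}\to\infty.\tag{4}$$
When $J<\infty$, part (iii) shows that (4), with $a=2$, is also necessary and sufficient for the smallest marginal divergence to tend to zero.

## 4 Illustrations

### 4.1 Required ranks

Table 1 compares (4) with the first order bound $\mathcal D\le\sum_iI(v_i)\le J\operatorname{tr}(R)/2$. The best attainable trace has order $nm^{-2\nu/d}$, as the proof of Theorem 3 shows. Consider the Whittle field in the plane, with $\nu=1$ and Student noise. The trace bound does not justify any rank $o(n)$, whereas the true threshold is $n^{2/3}$. With exponential noise in the same field, $\mathcal D$ stays bounded away from zero for every rank up to $c_0n$.

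| $(d,\nu)$ | Trace bound, $J<\infty$ | Threshold for $\mathcal M$ and $\mathcal D$, $J<\infty$ | Threshold for $\mathcal D$, $a=1$ |
|---|---|---|---|
| $(1,1/2)$ | $1$ | $2/3$ | $1$ |
| $(1,3/2)$ | $1/3$ | $2/7$ | $1/2$ |
| $(2,1)$ | $1$ | $2/3$ | $1$ |
| $(2,3/2)$ | $2/3$ | $1/2$ | $4/5$ |
| $(3,1)$ | $3/2$ | $6/7$ | $6/5$ |

Table 1: Exponents $b$ for which the bound or divergence can tend to zero exactly when $m/n^b\to\infty$, among ranks $m\le c_0n$. An entry of at least $1$ means that no such rank suffices.

### 4.2 The correction is needed

Theorem 1(ii) has no analogue for the uncorrected model. Take Laplace noise, $p(y)=e^{-|y|}/2$, and let $p_v$ be the density of $\epsilon+v^{1/2}z$. For small $v$ and $|y|\le v^{1/2}/2$,
$$p_v(y)\le p_v(0)=\tfrac12Ee^{-v^{1/2}|z|}\le\tfrac12(1-0.7v^{1/2}),\qquad p(y)\ge\tfrac12(1-0.5v^{1/2}).$$
The squared Hellinger distance between $p_v$ and $p$ is therefore at least $cv^{3/2}$. For larger $v$, their characteristic functions at $1$ differ by $(1-e^{-v/2})/2$. Hence
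$$\mathrm{KL}(p_v,p)\ge c\min(1,v^{3/2}).$$

Let $K=\operatorname{diag}(1,v,\ldots,v)$ with $v=\eta n^{-1/2}\le1$ and $n\ge2$, and let $\Phi$ select the first coordinate. Then $\|K-Q\|_F\le\eta$ and $\mathcal M_0\ge cn^{1/4}\eta^{3/2}$, while the corrected model is exact.

The effect also occurs in the setting of Theorem 3. Its proof shows that, for every projection of rank $m\le c_0n$, a fixed fraction of the $v_i$ exceed $cm^{-2\nu/d}$. By (2), $\mathcal D_0\ge cnm^{-3\nu/d}$. For $d=3$ and $\nu=1$, the uncorrected joint divergence is thus bounded away from zero for all these projections. The corrected one can be made to vanish as soon as $m/n^{6/7}\to\infty$.

## 5 Concluding Remarks

For noise with finite Fisher information, a Frobenius error target controls the corrected approximation with no loss in the sample size, and the best constant is $J^2/4$. For Matérn kernels on a grid and noise of index between $1$ and $2$, random projections achieve the optimal order of joint divergence at each rank in the range of Theorem 3. Within that range, a substantial improvement must retain some dependence among the observations given $u$.

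Several questions remain. For $1\le a<2$ we have determined the rank threshold for $\mathcal D$, but not for $\mathcal M$. The latter lies between $n^{2d/(d+4\nu)}$ and $n^{2d/(d+2a\nu)}$. For $a<1$, Theorem 2 still applies, but we have not shown that the lower bound in Theorem 3(i) is attained. Throughout, the kernel and the noise law are fixed and known.

## Appendix

We write $\mathrm{Id}$ for the identity, $\circ$ for the entrywise product and $\langle B,N\rangle=\operatorname{tr}(BN)$. Eigenvalues are in decreasing order. Unnumbered constants may change from line to line.

If $B,N\succeq0$, then $B\circ N\succeq0$ and $\|B\circ N\|_2\le\|B\|_2\max_iN_{ii}$. We also use Mehler's formula. If two centred functions have coefficients $\alpha_l,\alpha_l'$ in the orthonormal Hermite basis, their covariance at standard normal arguments with correlation $\rho$ is $\sum_{l\ge1}\rho^l\alpha_l\alpha_l'$.

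For densities $p_1,p_0$ with expectations $E_1,E_0$, and bounded $F$,
$$\mathrm{KL}(p_1,p_0)\ge E_1F-\log E_0e^F,\tag{5}$$
$$\mathrm{KL}(p_1,p_0)\ge\int(p_1^{1/2}-p_0^{1/2})^2\ge2(E_1F-E_0F)-2E_1F^2-2E_0F^2.\tag{6}$$
The first is the Donsker–Varadhan inequality. The last step of (6) follows by factoring $p_1-p_0$ and using $2xy\le x^2+y^2$.

### Proof of Theorem 1

Part (a) of the following lemma is de Bruijn's identity, in a form that needs no moments.

**Lemma 1.** *Let $e$ be the sum of an arbitrary random vector and an independent $N(0,\delta\,\mathrm{Id})$ vector, with $\delta>0$. Let $z\sim N(0,\Gamma)$ be independent of $e$. Let $p_t$ be the density of $W_t=e+t^{1/2}z$, and put $s_t=-\nabla\log p_t(W_t)$.*

*(a) $I(z;W_t)=\frac12\int_0^tE(s_r^T\Gamma s_r)\,dr$.*

*(b) In dimension one, every square integrable $T=T(W_t)$ satisfies*
$$\operatorname{var}\{E(T\mid z)\}\le2I(z;W_t)\,E(T^2).$$

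*Proof.* Let $B_r$ be Brownian motion with covariance $\Gamma$ per unit time. For fixed $y$, the process $Z_r=p_{t-r}(y-B_r)$ is a bounded positive martingale. Itô's formula and localization give
$$E\{Z_t\log(Z_t/Z_0)-Z_t+Z_0\}=\frac12E\int_0^t\frac{\nabla p_{t-r}^T\Gamma\nabla p_{t-r}}{p_{t-r}}(y-B_r)\,dr.$$
Both integrands are nonnegative. Integration over $y$ proves (a).

For (b), take $\Gamma=1$. By approximation we may suppose that $T$ is bounded. Put $F_r(x)=\int T(y)p_{t-r}(y-x)\,dy$. Then $F_r(B_r)$ is a martingale whose final value has the law of $E(T\mid z)$. By Cauchy–Schwarz,
$$F_r'(x)^2\le E(s_{t-r}^2)\int T(y)^2p_{t-r}(y-x)\,dy.$$
Thus $E\{F_r'(B_r)^2\}\le E(s_{t-r}^2)E(T^2)$. Itô's isometry and (a) finish the proof. ∎

Let $J(v)$ be the Fisher information of $\epsilon+v^{1/2}z$. Convolution reduces Fisher information, so $J(v)$ is nonincreasing and at most $\min(J,1/v)$. Let $\delta\to0$ in Lemma 1(a), using data processing and lower semicontinuity of mutual information. This gives
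$$I(v)=\frac12\int_0^vJ(r)\,dr\le\frac{Jv}2.\tag{7}$$

*Parts (i) and (ii).* Put $z_i=h_i/v_i^{1/2}$ and $e_i=\epsilon_i/v_i^{1/2}+\delta^{1/2}\xi_i$, with independent standard normal $\xi_i$. Let $\mathcal D_\delta$ be the total correlation of $e+z$. By lower semicontinuity, $\mathcal D\le\liminf_{\delta\to0}\mathcal D_\delta$.

At time $t$, let $s$ be the joint score of $W_t$ and $T_i$ the marginal score of its $i$th coordinate $W_{t,i}$. Put $J_i(t)=E(T_i^2)$ and $I_i(t)=I(z_i;W_{t,i})$. Lemma 1(a) gives $J_i=2I_i'$ almost everywhere, and data processing gives $I_i(1)\le I(v_i)$. The coordinates are independent given $z$, so
$$\mathcal D_\delta=\sum_iI_i(1)-I(z;e+z)=\frac12\int_0^1\Big\{\sum_iJ_i-E(s^T\Gamma s)\Big\}dt.\tag{8}$$

The scores are $s=\delta^{-1/2}E(\xi\mid W_t)$ and $T_i=\delta^{-1/2}E(\xi_i\mid W_{t,i})$. Since $\xi_i$ is independent of $W_{t,j}$ for $j\ne i$, we have $E(s_iT_j)=J_i1(i=j)$. For any $N\succeq0$, expanding $E\{(s-T)^TN(s-T)\}\ge0$ therefore gives
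$$\sum_iN_{ii}J_i-E(s^TNs)\le\sum_{i\ne j}N_{ij}E(T_iT_j).\tag{9}$$

Let $\alpha_{il}$ be the Hermite coefficients of $E(T_i\mid z_i)$. For $i\ne j$, conditional independence and Mehler's formula give $E(T_iT_j)=\rho_{ij}S_{ij}(t)$, where
$$S_{ij}(t)=\sum_{l\ge1}\rho_{ij}^{\,l-1}\alpha_{il}\alpha_{jl}.$$
The matrix $S(t)$ is positive semidefinite. By Lemma 1(b),
$$S_{ii}(t)\le2I_iJ_i=2(I_i^2)'.$$
Hence $S=\frac12\int_0^1S(t)\,dt$ is positive semidefinite, with $S_{ii}\le I(v_i)^2$.

Now split $\Gamma=\Gamma_1+\Gamma_2$ into any two positive semidefinite matrices. In (8), discard the nonnegative term $E(s^T\Gamma_1s)$ and apply (9) to $\Gamma_2$. We obtain
$$\mathcal D_\delta\le\sum_i(\Gamma_1)_{ii}I(v_i)+\sum_{i\ne j}(\Gamma_2)_{ij}\,\rho_{ij}S_{ij}.\tag{10}$$
Taking $\Gamma_1=0$ and using $|S_{ij}|\le I(v_i)I(v_j)$ proves (i). Part (ii) follows from (7). Taking $\Gamma_2=0$ gives $\mathcal D\le\sum_iI(v_i)$.

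*Part (iii).* Let $K$ be block diagonal, with blocks
$$1\quad\text{and}\quad\tfrac v2(\mathrm{Id}+\mathbf 1\mathbf 1^T)\ \text{ of order }n-1,\tag{11}$$
and let $\Phi$ select the first coordinate. Under both models $y_1$ is independent of the other data and has the same law, so $\mathcal M=\mathcal D$.

Take $n=3$, so that $\|K-Q^{RM}\|_F^2=v^2/2$. Let $T$ be continuously differentiable with compact support. Put $b=ET'(\epsilon)$ and $\tau=ET(\epsilon)^2$, and suppose $\tau>0$. Let $T_i=T(W_i)-ET(W_i)$.

As $v\to0$, dominated convergence gives $E(T_2T_3)=b^2v/2+o(v)$. Under the product law,
$$\log E\,e^{\lambda T_2T_3}\le\lambda^2\{\tau^2+o(1)\}/2\qquad(\lambda,v\to0).$$
Inequality (5) with $\lambda=b^2v/(2\tau^2)$ yields $\mathcal M\ge b^4v^2/(8\tau^2)+o(v^2)$. The supremum in (iii) is therefore at least $(b^2/\tau)^2/4$.

For every noise law, the supremum of $b^2/\tau$ over such $T$ equals $J$ (Huber, 1981, §4.4). Together with (ii), this proves (iii). ∎

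### Proof of Theorem 2

Rescaling $f$ and $\epsilon$ together preserves $\mathcal D$ and the index, and multiplies $A$ by a constant. We may therefore assume $\kappa=1$. Put $w(v)=\min(1,v^{a/2})$. The next lemma supplies the statistics used in the lower bound.

**Lemma 2.** *For noise of index $a$ there are constants $C_1,C_2$, depending only on its law, such that:*

*(a) $I(v)\le C_1v^{a/2}$ for all $v>0$.*

*(b) Let $0<v\le V$, and let $\zeta\sim N(0,1)$ be independent of $\epsilon$. There is a bounded function $T$ of $\epsilon+V^{1/2}\zeta$ with*
$$ET=0,\qquad E(\zeta T)=w(v),\qquad |E(T\mid\zeta)|+E(T^2\mid\zeta)\le C_2w(v)(1+\zeta^2).$$

*Proof.* Let $\mu=E(\zeta\mid\epsilon+V^{1/2}\zeta)$, so that $\beta(V)=E\mu^2=VJ(V)$. We first show that $\beta(V)\asymp w(V)$ for all $V>0$.

Put $\varphi_x(y)=p(y-V^{1/2}x)^{1/2}$. Symmetry and Cauchy–Schwarz give, for each $y$,
$$\{E(\zeta\varphi_\zeta^2)\}^2=\tfrac14[E\{\zeta(\varphi_\zeta^2-\varphi_{-\zeta}^2)\}]^2\le E\{\zeta^2(\varphi_\zeta-\varphi_{-\zeta})^2\}\,E(\varphi_\zeta^2).$$
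Divide by $E(\varphi_\zeta^2)$ and integrate over $y$ to get
$$\beta(V)\le E\{\zeta^2H^2(2V^{1/2}\zeta)\}\le Cw(V).$$
With (7), this proves (a).

Let $\zeta'$ be an independent copy of $\zeta$. The first inequality in (6) and the triangle inequality give
$$I(V)\ge\tfrac14EH^2\{V^{1/2}(\zeta-\zeta')\}\ge c_1w(V).$$
Choose $L\ge1$ with $c_1L^{a/2}\ge2C_1$. If $LV\le1$, then (7) and monotonicity of $J(\cdot)$ give
$$C_1V^{a/2}\le I(LV)-I(V)\le L\beta(V)/2.$$
If $LV>1$, Gaussian integration by parts gives
$$\tfrac\pi2\beta(V)^{1/2}\ge E\{\zeta\arctan(\zeta+\epsilon V^{-1/2})\}\ge E\{(1+2\zeta^2+2L\epsilon^2)^{-1}\}>0.$$
Thus $\beta(V)\asymp w(V)$.

Next let $F$ be any function of $\epsilon+V^{1/2}\zeta$ with $|F|\le1$. Write $F_j(x)=E(F^j\mid\zeta=x)$ and $H=H\{V^{1/2}(x-x')\}$. The triangle and Cauchy–Schwarz inequalities in $L^2(dy)$ give
$$F_2(x)\le2F_2(x')+2H^2,\qquad|F_1(x)-F_1(x')|\le H^2+F_2(x)+F_2(x').$$
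Also $H^2\le Cw(V)\{1+(x-x')^2\}$. Averaging over standard normal $x'$ yields
$$E(F^2\mid\zeta)+|E(F\mid\zeta)-EF|\le C\{w(V)+EF^2\}(1+\zeta^2).\tag{12}$$

Apply (12) to the indicator of $\{|\mu|>1\}$, an event of probability at most $\beta(V)$. By Jensen's inequality,
$$E\mu^4\le\beta(V)+E\{\zeta^41(|\mu|>1)\}\le Cw(V).$$
There is therefore a constant $b$, independent of $V$, for which $E\{\mu^21(|\mu|\le b)\}\ge\beta(V)/2$.

The function $F=b^{-1}\mu1(|\mu|\le b)$ has $E(\zeta F)\ge cw(V)$ and $EF^2\le Cw(V)$. Take $T=w(v)(F-EF)/E(\zeta F)$. Part (b) follows from (12) and $w(v)\le w(V)$. ∎

Put $w_i=w(v_i)=v_i^{a/2}\le1$, $D=\operatorname{diag}(w_i)$ and
$$G=D^{1/2}\Gamma D^{1/2}=A+D.$$
Since $G\succeq0$, the eigenvalues of $A$ are at least $-1$. Write $A=A_1+A_2$, where $A_1$ is the spectral part with eigenvalues above $1$. Then
$$\Psi=\operatorname{tr}A_1+\|A_2\|_F^2=\sum_j\min\{\lambda_j(A)^2,|\lambda_j(A)|\}$$
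is within a factor $2$ of $\sum_j\psi\{\lambda_j(A)\}$. We show that $\mathcal D\asymp\Psi$.

*Upper bound.* Let $G_1$ be the positive part of $G-2\,\mathrm{Id}$, and let $G_2=G-G_1$. Then $0\preceq G_2\preceq2\,\mathrm{Id}$. Since $G\preceq A+\mathrm{Id}$, we have $\operatorname{tr}G_1\le\operatorname{tr}A_1$.

Use (10) with $\Gamma_j=D^{-1/2}G_jD^{-1/2}$. The matrix $N=D^{-1}SD^{-1}$ is positive semidefinite, with diagonal at most $C_1^2$. Hence
$$\begin{aligned}\mathcal D_\delta&\le C_1\operatorname{tr}G_1+\sum_{i\ne j}(G_2)_{ij}(G_1+G_2)_{ij}N_{ij}\\&\le C_1\operatorname{tr}G_1+\langle G_2,G_1\circ N\rangle+C_1^2\|G_2-D\|_F^2.\end{aligned}$$
The middle term is at most $2C_1^2\operatorname{tr}G_1$. The matrix $B=G_2-D=A_2+A_1-G_1$ has $\|B\|_2\le2$, so
$$\|B\|_F^2=\langle B,A_2\rangle+\langle B,A_1-G_1\rangle\le\tfrac12\|B\|_F^2+\tfrac12\|A_2\|_F^2+4\operatorname{tr}A_1.$$
Thus $\|B\|_F^2\le8\Psi$, and $\mathcal D\le C\Psi$.

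*Lower bound.* We predict each coordinate from a random half of the others. We first add Gaussian noise, which suppresses the nonlinear terms in Mehler's formula.

Fix $r=\min\{1/2,1/(24C_2^2)\}$. With $z_i=h_i/v_i^{1/2}$ and independent standard normal $\xi_i$, put
$$\zeta_i=r^{1/2}z_i+(1-r)^{1/2}\xi_i,\qquad V_i=v_i/r.$$
Then $\epsilon_i+V_i^{1/2}\zeta_i$ is $W_i$ plus independent noise. Let $T_i$ be the function of it given by Lemma 2(b) with $v=v_i$. By data processing, $\mathcal D$ is at least the total correlation of the $T_i$.

Let $\alpha_{il}$ be the Hermite coefficients of $E(T_i\mid\zeta_i)$. Then $\alpha_{i1}=w_i$ and $\sum_l\alpha_{il}^2\le6C_2^2w_i^2$. Given $z$, the $T_i$ are independent. Their conditional means have Hermite coefficients $r^{l/2}\alpha_{il}$, and
$$E(T_i^2\mid z)\le Cw_i(1+z_i^2).\tag{13}$$
The matrices
$$N_{ij}=\sum_{l\ge2}r^{l-2}\rho_{ij}^{\,l-1}\frac{\alpha_{il}\alpha_{jl}}{w_iw_j},\qquad N'_{ij}=\sum_{l\ge1}l\,r^l\rho_{ij}^{\,l-1}\frac{\alpha_{il}\alpha_{jl}}{w_iw_j}$$
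are positive semidefinite, with diagonals at most $6C_2^2$.

Obtain $M$ from $A$ by replacing each eigenvalue above $1$ by $1$. Then $\|M\|_2\le1$, $\|M\|_F^2\le\Psi$ and $\langle M,A\rangle=\Psi$. Let $M'$ be $M$ with its diagonal set to zero, so that $\|M'\|_2\le2$ and $\|M'\|_F^2\le\Psi$. Draw independent Bernoulli$(1/2)$ variables $b_j$, and set
$$L_i=\sum_{j\ne i}b_jM_{ij}(w_iw_j)^{-1/2}T_j.$$

Fix the $b_j$ and list the indices with $b_j=1$ first. The chain rule bounds the total correlation below by
$$\sum_{i:\,b_i=0}I\{T_i;(T_j)_{j:\,b_j=1}\}.$$
Apply (6) to each term with $F=\lambda T_iL_i$, and average over the $b_j$. Since $L_i$ does not involve $b_i$, (13) gives
$$\mathcal D\ge\lambda\sum_iE(T_iL_i)-C\lambda^2\sum_iw_iE\{(1+z_i^2)L_i^2\}.\tag{14}$$

For the first sum, Mehler's formula gives $E(T_iT_j)=r\rho_{ij}w_iw_j(1+rN_{ij})$ for $i\ne j$. Therefore
$$\sum_iE(T_iL_i)=\tfrac r2\{\Psi+r\langle M,A\circ N\rangle\}.$$
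Now
$$|\langle M,A\circ N\rangle|\le\operatorname{tr}(A_1\circ N)+6C_2^2\|M\|_F\|A_2\|_F\le12C_2^2\Psi.$$
By the choice of $r$, the first sum in (14) is at least $r\Psi/4$.

For the second sum, write $E(L_i^2\mid z)=\operatorname{var}(L_i\mid z)+F_i^2$, where $F_i=E(L_i\mid z)$. By conditional independence and (13), the variance terms contribute at most $C\|M'\|_F^2$.

To treat $F_i$, express $z$ linearly in independent standard normal coordinates, one of which is $z_i$. Gaussian integration by parts gives
$$E(z_i^2F_i^2)\le2EF_i^2+4E\|\nabla F_i\|^2.$$
Let $F_{il}$ be the Hermite component of $F_i$ of degree $l$. Since $F_i$ is centred and $E\|\nabla F_i\|^2=\sum_l l\,EF_{il}^2$, Mehler's formula gives
$$w_iE\{(1+z_i^2)F_i^2\}\le7w_i\sum_{l\ge1}l\,EF_{il}^2=\tfrac74\{M'(G\circ N')M'\}_{ii}.$$
Finally, $G\preceq2\,\mathrm{Id}+A_1$, so the sum of these terms over $i$ is at most
$$C\|M'\|_F^2+C\|M'\|_2^2\operatorname{tr}A_1\le C\Psi.$$
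Thus (14) gives $\mathcal D\ge(\lambda r/4-C\lambda^2)\Psi$. A small constant $\lambda$ completes the proof. ∎

### Proof of Corollary 1

Theorem 1(i), Lemma 2(a), the bound $\rho_{ij}^2\le|\rho_{ij}|^a$ and Hölder's inequality give
$$\mathcal M\le C_1^2\sum_{i\ne j}|R_{ij}|^a\le C_1^2n^{2-a}\eta^a.$$
For the converse, use (11) with $v=\eta/n$, which is at most $1$. Then $\|R\|_F\le\eta$ and $\mathcal M=\mathcal D$. The matrix $A$ has the eigenvalue $(n-2)v^{a/2}/2\le1$. Theorem 2 gives $\mathcal M\ge cn^2v^a=cn^{2-a}\eta^a$. ∎

### Proof of Theorem 3

Fix an odd integer $q>\nu+d/2$.

**Lemma 3.** *Under (3), the following hold.*

*(a) For integers $b\ge1$, $\sum_{j>b}\lambda_j(K)\le Cnb^{-2\nu/d}$. Consequently $\lambda_j(K)\le Cnj^{-1-2\nu/d}$.*

*(b) Let $1\le m\le c_0n$ and $v=m^{-2\nu/d}$. There is a matrix $\Delta$ with at least $cn$ rows, which have disjoint supports and nonzero entries $(-1)^j\binom qj$, $j=0,\ldots,q$. The matrix $\tilde K=\Delta K\Delta^T$ has constant diagonal $\tilde v\asymp v$, and $m\|\tilde K\|_2\le\operatorname{tr}(\tilde K)/4$.*

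*Proof.* Divide $[0,1]^d$ into cubes of side $\delta\le1$. On each cube, modify the spectral representation of $f$ as follows. Replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $q-1$ when $\|\omega\|\le1/\delta$, and by zero otherwise. The pointwise mean square error is at most
$$C\int\min(1,\delta\|\omega\|)^{2q}\hat k(\omega)\,d\omega\le C\delta^{2\nu}.$$
The approximation lies in a fixed space of piecewise polynomials, of dimension at most $C\delta^{-d}$. The optimality of principal components gives (a) for all $b$ above a constant. The bound $\operatorname{tr}K\le Cn$ covers the remaining $b$.

For (b), take $q$th differences in the first coordinate, with step $\delta=b/\ell\le1/(q+1)$ for a positive integer $b$. Each run of $(q+1)b$ consecutive grid points in that direction splits into $b$ disjoint stencils. This gives at least $n/(2q+2)$ rows.

The differenced process has spectral density
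$$|2\sin(\delta\omega_1/2)|^{2q}\hat k(\omega)\le C\delta^{2\nu+d}(1+\delta\|\omega\|)^{-2\nu-d}.$$
This density is at least $c\delta^{2\nu+d}$ when $\delta\omega\in[1,2]^d$. Hence $\tilde v\asymp\delta^{2\nu}$.

Since $\delta\ell\ge1$, its periodization over $2\pi\ell\mathbb Z^d$ is at most $C\delta^{2\nu+d}$. Parseval's identity then gives
$$\|\tilde K\|_2\le Cn\delta^{2\nu+d}\le C\delta^d\operatorname{tr}\tilde K.$$
Choose $\delta$ between $\theta m^{-1/d}/2$ and $\theta m^{-1/d}$, for a small constant $\theta$. This is possible when $m\le\theta^dn$. ∎

*Part (i).* Put $v=m^{-2\nu/d}$. The matrix $\tilde Q=\Delta Q\Delta^T$ has rank at most $m$ and satisfies $\tilde Q\preceq\tilde K$. Hence $\operatorname{tr}\tilde Q\le\operatorname{tr}(\tilde K)/4$.

At least half of the stencils therefore have $(\Delta R\Delta^T)_{ii}\ge\tilde v/2$. Each such stencil contains a point with residual variance at least $4^{-q}\tilde v/2$. We obtain a set $U$ of at least $c_1n$ points with $v_i\ge c_1v$.

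The corresponding correlation matrix $\Gamma_U$ has $\lambda_j(\Gamma_U)\le\lambda_j(K)/(c_1v)$. By Lemma 3(a), there is a constant integer $L$ such that
$$\sum_{j>Lm}\lambda_j(\Gamma_U)\le|U|/4.$$
Reduce $c_0$ so that $Lm\le|U|/4$. The largest $Lm$ eigenvalues of $\Gamma_U-\mathrm{Id}$ then sum to at least $|U|/2$.

The matrix $(c_1v)^{a/2}(\Gamma_U-\mathrm{Id})$ is obtained from a principal submatrix of $A$ by multiplying on both sides by a diagonal contraction. So the largest $Lm$ singular values of $A$ sum to at least $cnv^{a/2}$. Since $\psi$ is even, convex and increasing on $[0,\infty)$, Theorem 2 gives
$$\mathcal D\ge cm\,\psi(nv^{a/2}/m)\ge c\,r_a(n,m).$$

*Part (ii).* Again put $v=m^{-2\nu/d}$, and let $\Pi$ project onto the range of $K\Omega$. Theorem 10.6 of Halko et al. (2011) states that, for integers $b,b'\ge2$ with $b+b'=m\le n$,
$$E\|(\mathrm{Id}-\Pi)K\|_2\le\Big\{1+\Big(\frac b{b'-1}\Big)^{1/2}\Big\}\lambda_{b+1}(K)+\frac{e\,m^{1/2}}{b'}\Big\{\sum_{j>b}\lambda_j(K)^2\Big\}^{1/2}.$$
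With $b=\lfloor m/2\rfloor$, the right side is at most $Cnv/m$.

Since $R\Pi=0$ and $R\preceq K$, we have $\|R\|_2\le\|(\mathrm{Id}-\Pi)K\|_2$. By Markov's inequality, $\|R\|_2\le Cnv/m$ with probability at least $0.9$. On this event,
$$\operatorname{tr}R\le m\|R\|_2+\sum_{j>m}\lambda_j(K)\le Cnv,\qquad\|R\|_F^2\le Cn^2v^2/m.$$
Lemma 2(a) and concavity give $\mathcal D\le\sum_iI(v_i)\le Cnv^{a/2}$. This is the first term of $r_a$.

For the second term, symmetry gives
$$\sum_{i,j}\rho_{ij}^2(v_iv_j)^{1/2}\le\sum_{i,j}\rho_{ij}^2v_j=\sum_i\frac{(R^2)_{ii}}{R_{ii}}\le n\|R\|_2.$$
For $1\le a\le2$, Theorem 1(i) and Hölder's inequality now yield
$$\mathcal D\le C\sum_{i,j}\rho_{ij}^2(v_iv_j)^{a/2}\le C(n\|R\|_2)^{2-a}\|R\|_F^{2a-2}\le Cn^2v^a/m.$$

*Part (iii).* Apply Lemma 3(b) with $\bar m$ in place of $m$, and put $v=\bar m^{-2\nu/d}$. Then
$$\|\tilde K\|_2\le Cnv/\bar m\le C,\qquad\|\tilde Q\|_F\le\|\tilde K\|_F\le Cnv\bar m^{-1/2}.$$
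The largest $\bar m$ eigenvalues of $\tilde K$ carry at most a quarter of its trace. By Lemma 3(a), so do those beyond the first $L\bar m$, for a large constant $L$. Cauchy–Schwarz applied to the remaining eigenvalues, with the Eckart–Young theorem, gives
$$\|\tilde K-B\|_F\ge cnv\bar m^{-1/2}\quad\text{whenever }\operatorname{rank}B\le m.\tag{15}$$

The coordinates of $\Delta\epsilon$ are independent and identically distributed. They are symmetric because $q$ is odd. Fix $\tau\in(0,1]$ with $\chi=E\cos\{\tau(\Delta\epsilon)_1\}\ge1/2$, and put $Z_i=\sin\{\tau(\Delta Y)_i\}$.

Let $E_1$ refer to the exact model and $E_0$ to either approximate model. The vector $Z$ is centred under both. For $i\ne j$, the Gaussian characteristic function gives
$$E_1(Z_iZ_j)=\chi^2e^{-\tau^2\tilde v}\sinh(\tau^2\tilde K_{ij}),\qquad E_0(Z_iZ_j)=\chi^2b_ib_j\sinh(\tau^2\tilde Q_{ij}),$$
for some $b_i\in(0,1]$.

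Let $M$ have entries $E_1(Z_iZ_j)-E_0(Z_iZ_j)$ off the diagonal and zeros on it. Expanding $\sinh$ in entrywise powers shows that $\|M\|_2\le C$.

Replacing $\sinh x$ by $x$, on the diagonal as well as off it, gives the matrix $\chi^2\tau^2e^{-\tau^2\tilde v}(\tilde K-B)$ with $\operatorname{rank}B\le m$. This matrix differs from $M$ by at most $Cv$ on the diagonal, and by at most $Cv^2(|\tilde K_{ij}|+|\tilde Q_{ij}|)$ elsewhere. By (15),
$$\|M\|_F\ge cnv\bar m^{-1/2}-Cvn^{1/2}-Cnv^3\bar m^{-1/2}.$$
If $c_0$ is small, the condition $n^{d/(d+2\nu)}\le\bar m\le c_0n$ makes both $\bar m/n$ and $v$ small. Hence $\|M\|_F^2\ge cn^2v^2/\bar m$.

It remains to control $Z^TMZ$ under $E_0$. Let $\varphi$ be convex and $1$-Lipschitz. Given $\Delta g$, the $Z_i$ are independent and lie in $[-1,1]$. By Talagrand (1995), $\varphi(Z)$ is then sub-Gaussian about its conditional mean, with an absolute constant.

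That conditional mean is a $1$-Lipschitz function of $\Delta g\sim N(0,\tilde Q)$, and $\|\tilde Q\|_2\le C$. Gaussian concentration therefore gives
$$\operatorname{pr}\{|\varphi(Z)-E_0\varphi(Z)|\ge t\}\le2e^{-ct^2}.$$
For a centred vector with this property, Adamczak (2015, Theorem 2.3 in the arXiv version) proves
$$\operatorname{pr}\{|Z^TMZ-E_0Z^TMZ|\ge t\}\le2\exp\Big\{-c\min\Big(\frac{t^2}{\|M\|_F^2},\frac t{\|M\|_2}\Big)\Big\}.$$
Integrating this tail bound, and using $\|M\|_2\le C$, gives
$$\log E_0\exp\{\lambda(Z^TMZ-E_0Z^TMZ)\}\le C\lambda^2\|M\|_F^2\qquad(0\le\lambda\le c).$$
By construction, $E_1Z^TMZ-E_0Z^TMZ=\|M\|_F^2$. Inequality (5), with a small constant $\lambda$, now bounds the marginal divergence below by
$$c\|M\|_F^2\ge cn^2\bar m^{-1-4\nu/d}.\qquad∎$$
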